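# Local Posterior Contraction of Lévy Adaptive B-spline Regression: The Exact Limit of Spatial Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Lévy Adaptive B-spline (LABS) model was designed for regression functions that are rough in some places and smooth in others, but its known contraction rates concern only the error over the whole domain. We study the error on a subinterval, for fixed hyperparameters and known noise variance, and show that spatial adaptation is only partial. For any responses, posterior draws with $J$ splines of degree $k$ fluctuate by at least $J^{1/(2k+3)}n^{-(k+1)/(2k+3)}$ on every interval when $n^{1/(2k+1)}\le J\le n$, up to logarithmic factors. We also prove a local oracle inequality, which matches this lower bound for linear splines. If the truth has global smoothness $s<1$ and smoothness $t$ near an interval, linear LABS attains the local minimax exponent there if and only if $t\le(4s+1)/(2s+3)$. Beyond this threshold its local error is exactly $n^{-(4s+1)/(10s+5)+o(1)}$, even where the truth is constant. The lower bound also applies to the posterior mean.

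## 1 Introduction

Curves arising in signal processing and related fields often combine rapid oscillation in one region with slow variation in another. An estimator is *spatially adaptive* if its error in each region is governed by the regularity of the curve in that region. For a Bayesian model

$$
Y^{(n)}\mid f\sim P_f,\qquad f\sim\Pi,
$$

this is a question about the rate of posterior contraction on a subinterval.

Spatial adaptation is a principal motivation for the Lévy Adaptive Regression Kernel (LARK) model of Wolpert et al. (2011), in which $f$ is a Poisson sum of kernels with individual locations and scales. Park et al. (2023) took the kernels to be B-splines, each with its own knots, and obtained the LABS model. Oh et al. (2026) proved that LABS, with hyperparameters depending on the sample size, contracts at nearly minimax rates over Besov classes. Their loss is global, and is therefore dominated by the roughest part of the curve. It does not show whether the smooth parts are estimated any better.

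Related results are available for other priors. Belitser and Serra (2014) obtained adaptive global rates for splines on one random knot sequence. Pyeon et al. (2026) obtained a near-oracle contraction rate for splines on random triangulations. Supremum-norm rates were established by Hoffmann et al. (2015) for wavelet spike-and-slab priors, and by Yoo and Ghosal (2016) for Gaussian B-spline series. The work closest to ours is Ročková and Rousseau (2024). They proved local adaptation for spike-and-slab, Bayesian CART and repulsive partition priors, and showed that it fails for several hierarchical Gaussian process priors.

These local results thus fall into two groups. Priors that select features locally adapt, and priors with one global smoothing parameter do not. LABS appears to belong to the first group, but its dictionary is continuous and overcomplete, and a single spline can have knots in distant regions. To our knowledge, no spatially varying rate has been established for a LARK prior. We show that LABS lies strictly between the two groups. Our contributions are the following.

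1. We prove a lower bound on the posterior spread, which we call the *noise floor*. It holds for every positive degree, every interval and every response vector. Its size depends on the total number of splines, wherever they are needed.

2. We prove a local oracle inequality for every set of positive degrees and every bounded truth. The error on an interval is bounded by the local oracle error plus an explicit term accounting for the rest of the domain.

3. For linear splines the two bounds match, which identifies the exact local exponent and the threshold at which spatial adaptation ends. For instance, if $f_0(x)=\sin(1/x)$, the error on any closed interval inside $(0,1)$ is $n^{-3/10+o(1)}$. The global rate is $n^{-1/4}$ and the local oracle rate is $n^{-2/5}$.

Section 2 fixes notation and assumptions, and Section 3 recalls the prior. Section 4 states the results, Section 5 gives examples, and Section 6 discusses what remains open. The main proofs are in the Appendix.

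## 2 Preliminaries

### 2.1 Notation

The letters $c,C$ denote positive constants that do not depend on $n$ and may change between occurrences. We use $\lesssim$ and $\asymp$ for inequality and equality up to such constants. The symbols $I,I'$ denote fixed closed subintervals of $[0,1]$ of positive length, and $I\Subset I'$ means that $I$ lies in the interior of $I'$.

A function is identified with its vector of values at the design points whenever convenient. For a set $Q$, let $n_Q$ be the number of design points in $Q$, and put

$$
\langle u,v\rangle_Q=\sum_{x_i\in Q}u(x_i)v(x_i),\qquad |v|_Q^2=\langle v,v\rangle_Q,\qquad \|v\|_{n,Q}^2=n^{-1}|v|_Q^2 .
$$

The subscript $Q$ is dropped when $Q=[0,1]$. Our local loss is $\|f-f_0\|_{n,I}$.

A statement holds *with high probability* (w.h.p.) if its probability tends to one when the data are drawn from the true model and $f$ is then drawn from the posterior. Equivalently, its posterior probability tends to one in probability.

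### 2.2 Model Assumptions

We observe $\mathbf D^{(n)}=(x_i,y_i)_{i=1}^n$, where $y_i=f_0(x_i)+\varepsilon_i$. The following assumptions are in force throughout.

- **(A1)** The $x_i$ are i.i.d. on $[0,1]$, with a density satisfying $R^{-1}\le p_X\le R$.
- **(A2)** The $\varepsilon_i$ are i.i.d. $N(0,\sigma_0^2)$ and independent of the design. The variance is known, and we rescale so that $\sigma_0=1$.
- **(A3)** $\sup_x|f_0(x)|\le F$.

Call a design *regular* if it has two properties:

- Every interval $Q\subset[0,1]$ of length $|Q|\ge n^{-1}\log^2n$ satisfies $n|Q|/(2R)\le n_Q\le 2Rn|Q|$.
- The points $0,1,x_1,\dots,x_n$ are at mutual distance at least $n^{-3}$.

By Bernstein's inequality and union bounds, the design is regular with probability tending to one.

### 2.3 Local Smoothness and Besov Spaces

Let $\bar k$ be the largest degree used by the prior. Let $\mathcal S_m(I)$ be the set of piecewise polynomials of degree at most $\bar k$ on $I$ with at most $m$ pieces. Define

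$$
e_m(I)=\inf_{g\in\mathcal S_m(I)}\|f_0-g\|_{L^2(I)},\qquad N_n(I)=\min_{m\ge1}\{m+n\,e_m(I)^2\},\qquad N_n=N_n([0,1]).
$$

Thus $\sqrt{N_n(I)/n}$ is the error of an oracle that chooses the best partition of $I$.

We say that $f_0$ has *smoothness $t$ on $I$* if $e_m(I)\le m^{-t+o(1)}$. In that case $N_n(I)\le n^{1/(2t+1)+o(1)}$. We say that $f_0$ has *exact global smoothness $s$* if $e_m([0,1])=m^{-s+o(1)}$.

Every $f_0\in B^t_{p,q}(I)$ with $(1/p-1/2)_+<t\le\bar k+1$ has smoothness $t$ on $I$ (Petrushev, 1988; DeVore, 1998). The minimax rate over such a class is $n^{-t/(2t+1)}$.

## 3 Lévy adaptive B-spline regression

Let $B_k(\cdot;\xi)$ be the B-spline of degree $k$ with knots $\xi=(\xi_1<\dots<\xi_{k+2})$. In terms of divided differences,

$$
B_k(x;\xi)=(\xi_{k+2}-\xi_1)\,[\xi_1,\dots,\xi_{k+2}](\cdot-x)_+^k ,
$$

and $0\le B_k\le1$. The LABS prior, in the form given by Oh et al. (2026, Section 3), is

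$$
\begin{gathered}
f=\sum_{k\in S}\sum_{l=1}^{J_k}\beta_{k,l}B_k(\cdot;\xi_{k,l}),\\
J_k\mid M_k\sim\mathrm{Poi}(M_k),\qquad M_k\sim\mathrm{Gam}(a_k,b_k),\qquad
\beta_{k,l}\sim N(0,\phi_k^2),\qquad \xi_{k,l}\sim\mu_k ,
\end{gathered}
$$

with independence across degrees, coefficients and knot vectors. Each summand is called an *atom*, and $J=\sum_kJ_k$. We impose the following conditions throughout.

- **(P1)** $S$ is a finite set of positive integers, with minimum $\underline k$ and maximum $\bar k$.
- **(P2)** The hyperparameters $a_k,b_k,\phi_k>0$ are arbitrary and do not depend on $n$.
- **(P3)** $\mu_k$ is uniform on the ordered $(k+2)$-tuples in $\mathcal X=[-A,1+A]$, where $A\ge0$.

**Remark 3.1.** The following heuristic explains the results. Given $J_k$, the intensity $M_k$ has mean $(a_k+J_k)/(1+b_k)$. Atoms required in one place therefore raise the intensity everywhere. The $k$th derivative of a sum of $J$ typical atoms has total variation of order $J$, up to logarithms. Such functions have effective dimension $d=(nJ^2)^{1/(2k+3)}$ (compare Mammen and van de Geer, 1997). When $d\ll J$, it costs the posterior less to make the surplus atoms cancel than to remove them. The $d$ directions that they span then follow the noise.

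## 4 Results

### 4.1 The Noise Floor

The first theorem makes no assumption about how the responses were generated.

**Theorem 4.1.** *Fix $k\in S$ and an interval $I$. The following holds for all sufficiently large $n$. For every regular design, every $y\in\mathbb R^n$, every function $g$, and every $J_*$ with $n^{1/(2k+1)}\log^4n\le J_*\le n$,*

$$
\Pi\left(J_k\ge J_*,\ \ \|f-g\|_{n,I}\le \frac{J_*^{1/(2k+3)}\,n^{-(k+1)/(2k+3)}}{\log n}\ \middle|\ \mathbf D^{(n)}\right)\le\frac1n .
$$

*Proof.* See Appendix C. ∎

Since $g$ may depend on the data, the theorem also limits how small a local credible ball can be. Its constants are uniform when $\phi_k/\sigma_0$ ranges over a compact subset of $(0,\infty)$. By conditioning, it therefore remains true when the noise level has a prior supported on such a set.

### 4.2 Local Posterior Contraction of LABS

The second theorem bounds the influence of the rest of the domain on an interval.

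**Theorem 4.2.** *Let $I\Subset I'$ and $\eta>0$. Then, w.h.p.,*

$$
\|f-f_0\|_{n,I}\le n^{\eta}\left\{\sqrt{\frac{N_n(I')}{n}}+N_n^{1/5}\,n^{-2/5}\right\}.
$$

*Proof.* See Appendix D. ∎

The third theorem shows that a rough truth activates the noise floor. Let $\hat f$ be the posterior mean, and put

$$
\gamma_k(s)=\frac{k+1}{2k+3}-\frac1{(2k+3)(2s+1)} .
$$

**Theorem 4.3.** *Suppose that $f_0$ has exact global smoothness $s\in(0,\underline k)$. For every interval $I$ and every $\eta>0$,*

$$
\|f-f_0\|_{n,I}\ge n^{-\gamma_{\bar k}(s)-\eta}\quad\text{w.h.p.},
$$

*and $\mathbb E\|\hat f-f_0\|_{n,I}^2\ge n^{-2\gamma_{\bar k}(s)-\eta}$ for all large $n$.*

*Proof.* See Appendix E. ∎

This bound holds for each such $f_0$, whatever its behaviour near $I$. It exceeds $n^{-t/(2t+1)}$ by a power of $n$ as soon as

$$
t>\frac{\bar k(2s+1)+2s}{2s+3}.
$$

The right-hand side is less than $\bar k$, so the failure is not caused by the limited approximation order of the splines. For linear splines we obtain the exact answer.

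**Corollary 4.4.** *Let $S=\{1\}$, $I\Subset I'$ and $\eta>0$. Suppose that $f_0$ has exact global smoothness $s\in(0,1)$ and smoothness $t$ on $I'$. Put $t^*=(4s+1)/(2s+3)$.*

1. *If $t\le t^*$, then $\|f-f_0\|_{n,I}\le n^{-t/(2t+1)+\eta}$ w.h.p.*
2. *If $t\ge t^*$, then w.h.p.*

$$
n^{-\frac{4s+1}{10s+5}-\eta}\le\|f-f_0\|_{n,I}\le n^{-\frac{4s+1}{10s+5}+\eta}.
$$

*In particular, the local minimax exponent is attained if and only if $t\le t^*$.*

*Proof.* The two terms in Theorem 4.2 are at most $n^{-t/(2t+1)+o(1)}$ and $n^{-\gamma_1(s)+o(1)}$. Moreover,

$$
\gamma_1(s)=\frac{4s+1}{10s+5}=\frac{t^*}{2t^*+1}.
$$

This gives both upper bounds. The lower bound is Theorem 4.3. ∎

Since $s<t^*<1$, LABS does estimate smoother regions polynomially faster than the global rate. The improvement stops at $t^*$.

## 5 Examples

We take $S=\{1\}$ in both examples.

**1. A chirp.** Let $f_0(x)=\sin(x^{-1/(2s)})$ for $x>0$, where $0<s<1$.

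Its $i$th period has length of order $i^{-2s-1}$. Among the periods numbered $m$ to $3m$, at least $m$ contain no breakpoint of a given member of $\mathcal S_m$. Each contributes a squared error comparable to its length, so $e_m^2\gtrsim m^{-2s}$.

Conversely, for $2^j\le m$, interpolate linearly with $\lceil(m2^j)^{1/2}\rceil$ equal pieces on the interval where the phase lies in $[2^j,2^{j+1}]$. Use zero on the remaining interval. This takes $O(m)$ pieces and gives squared error

$$
\lesssim m^{-2s}+\sum_{2^j\le m}2^{-2sj}(2^j/m)^2\lesssim m^{-2s}.
$$

Hence $f_0$ has exact global smoothness $s$. It has smoothness $2$ away from the origin, so part 2 of Corollary 4.4 applies on every $I\subset(0,1)$. A singularity at one point thus determines the rate on all these intervals.

**2. A stopped Brownian path.** Let $f_0$ be a Brownian path on $[0,1/2]$ and constant on $[1/2,1]$. Ročková and Rousseau (2024) use this function to illustrate spatial adaptation.

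Almost surely, $e_m\le m^{-1/2+o(1)}$ by Hölder continuity. For the reverse bound, split $[0,1/2]$ into $2m$ equal cells. The squared $L^2$ distances from linear functions on these cells are $m^{-2}$ times i.i.d. positive variables whose law does not depend on $m$. By Hoeffding's inequality and the Borel–Cantelli lemma, eventually three quarters of them exceed $cm^{-2}$. At least half of the cells contain no breakpoint, so $e_m^2\gtrsim1/m$. Hence $s=1/2$.

For $I=[0.6,0.9]$, the rates are as follows, up to factors $n^{o(1)}$.

| Truth | Global oracle | LABS on $I$ | Oracle on $I$ |
|---|---|---|---|
| $\sin(1/x)$ | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-2/5}$ |
| Stopped Brownian path | $n^{-1/4}$ | $n^{-3/10}$ | $n^{-1/2}$ |

## 6 Concluding Remarks

Giving every spline its own knots does not make LABS fully spatially adaptive. The shared Poisson intensity carries complexity from rough regions into smooth ones. For linear splines and global smoothness $s<1$, we have determined the exact exponent of this effect.

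Several questions remain. For $\bar k\ge2$, Theorems 4.2 and 4.3 both apply, but their exponents differ. We have not determined the subpolynomial factors, and those two theorems assume a known variance.

Our results also do not cover the super-polynomial hyperparameter sequences in the contraction theorem of Oh et al. (2026). Those sequences make atoms far more expensive and may behave differently. The values used in their simulations are moderate, with $b_n<1.01$ and $\phi_n<14$. Finally, Remark 3.1 suggests letting the intensity vary over the domain, but we have not proved that this restores full adaptation.

# Appendix

## A Preliminaries

### A.1 Definitions and Notation

From now on $n$ is large and the design is regular. We write $a\lessapprox b$ if $a\le b(\log n)^C$. We write $\mathrm{TV}(g;Q)$ for total variation on the interior of $Q$, and $V(g;Q)=\sup_Q|g|+\mathrm{TV}(g;Q)$. When $Q$ is omitted from these two quantities, it is $\mathbb R$.

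A *configuration* $\omega$ is a labelled list of atoms, $f_\omega$ is their sum, and $\|\omega\|=\sum_l(1+|\beta_l|)$. The prior mass function $\pi_k$ of $J_k$ is negative binomial, so

$$
c\le\frac{\pi_k(j+1)}{\pi_k(j)}=\frac{a_k+j}{(j+1)(1+b_k)}\le C\qquad(j\ge0).\tag{A.1}
$$

We use (A.1) to add and remove atoms, in the manner of the Mecke formula (Last and Penrose, 2017).

Put

$$
\ell_Q(f)=\langle\varepsilon,f-f_0\rangle_Q-\tfrac12|f-f_0|_Q^2,\qquad \ell=\ell_{[0,1]},\qquad Z=\int e^{\ell(f_\omega)}\,\Pi(d\omega).
$$

The posterior is $Z^{-1}e^{\ell}\,d\Pi$, and

$$
\ell(f+v)-\ell(f)=\langle y-f,v\rangle-\tfrac12|v|^2.\tag{A.2}
$$

We use the multiresolution norm, as in Davies and Kovac (2001):

$$
\|a\|_\circ=\max_Q\ n_Q^{-1/2}\Big|\sum_{x_i\in Q}a(x_i)\Big| .
$$

The maximum is over intervals containing a design point. This norm dominates $\max_i|a(x_i)|$. A union bound gives $\|\varepsilon\|_\circ\le\log n$ with probability tending to one.

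A *unit piece* is a function $p1_Q$, where $Q$ is an interval and $p$ is a polynomial of degree at most $\bar k$ with $\sup_Q|p|\le1$. Let $\mathcal V_d$ be the set of sums of at most $d$ unit pieces.

### A.2 Flanks and Oracle Approximations

For $\tau=(\tau_1<\dots<\tau_{k+1})$, put $[\tau]=[\tau_1,\tau_{k+1}]$ and $|\tau|=\tau_{k+1}-\tau_1$. Let $\Lambda_\tau$ be the distribution function of $\sum_i\vartheta_i\tau_i$, where $\vartheta$ is uniform on the simplex. Its density is $kB_{k-1}(\cdot;\tau)/|\tau|$ (Curry and Schoenberg, 1966). Hence

$$
V(\Lambda_\tau')\le C/|\tau|,\qquad \|\Lambda_\tau-\Lambda_{\tilde\tau}\|_{L^1(\mathbb R)}\le\|\tau-\tilde\tau\|_\infty.\tag{A.3}
$$

The derivative formula for B-splines (de Boor, 1978) gives

$$
B_k(\cdot;\xi)=\Lambda_{(\xi_1,\dots,\xi_{k+1})}-\Lambda_{(\xi_2,\dots,\xi_{k+2})}.
$$

We call these two subvectors the *flanks* of the atom. Both flank intervals contain $\xi_2$, which we call the *centre*. The length $\lambda(\xi)$ of the shorter flank is the *width*. Then

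$$
\mathrm{TV}(B_k)\le2,\qquad V(B_k')+\|B_k'\|_{L^2(\mathbb R)}^2\le C/\lambda(\xi).\tag{A.4}
$$

For an interval $I'$, take $m$ attaining $N_n(I')$ and a partition with squared error at most $e_m(I')^2+1/n$. Let $p_{I'}$ be the $L^2$ projection of $f_0$ onto polynomials on each cell. It is bounded by $CF$, so it is a sum of $O(N_n(I'))$ unit pieces. Also $\mathbb E|p_{I'}-f_0|^2_{I'}\le RN_n(I')$. For any deterministic intervals $U=U_n\subset I'$, Markov's inequality therefore gives, with probability tending to one,

$$
|p_{I'}-f_0|_{I'}^2\le N_n(I')\log n,\qquad \ell_U(p_{I'})\ge-N_n(I')\log n.\tag{A.5}
$$

## B Auxiliary Lemmas

**Lemma B.1.** *For any function $a$ and any $g\in\mathcal S_m(I)$,*

$$
|a|_I\le C\|a\|_\circ\sqrt{m\log n}+|a-g|_I.
$$

*Proof.* Suppose $v$ is monotone and of constant sign on an interval $Q$. Let $v_1\ge v_2\ge\cdots$ be its absolute values at the design points of $Q$. Summation by parts and the Cauchy–Schwarz inequality give

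$$
|\langle a,v\rangle_Q|\le\|a\|_\circ\sum_i v_i(\sqrt i-\sqrt{i-1})\le C\|a\|_\circ\sqrt{\log n}\,|v|_Q .
$$

Any $v\in\mathcal S_m(I)$ splits into $O(m)$ such parts, so $|\langle a,v\rangle_I|\le C\|a\|_\circ\sqrt{m\log n}\,|v|_I$. Take $v$ to be the least squares fit to $a$ among piecewise polynomials on the partition of $g$. Then $|v|_I^2=\langle a,v\rangle_I$ and $|a-v|_I\le|a-g|_I$, and the result follows. ∎

**Lemma B.2.** *Let $w$ be a continuous piecewise polynomial on an interval $Q\subset[0,1]$, with $\mathrm{TV}(w';Q)\le W$. Let $d$ be a positive integer with $(nW^2)^{1/5}\le d\le n/\log^2n$. There is $\bar w\in\mathcal S_{2d}(Q)$ such that*

$$
|w-\bar w|_Q^2\le d,\qquad |\langle a,w-\bar w\rangle_Q|\le Cd\,\|a\|_\circ\quad\text{for all }a.
$$

*Moreover, $\bar w1_Q$ is a sum of at most $C\{d+V(w;Q)\}$ unit pieces.*

*Proof.* Divide $Q$ into at most $2d$ cells, each of length at most $1/d$ and with $|w''|$-mass at most $W/d$ in its interior. Let $\bar w$ be the linear interpolant. Then

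$$
w(x)-\bar w(x)=-\int G(x,u)\,w''(du),
$$

where $G(\cdot,u)$ is a nonnegative hat function of height at most $1/d$, supported on the cell containing $u$. Thus $|w-\bar w|\le W/d^2$ pointwise, which gives the first bound.

The superlevel sets of $G(\cdot,u)$ are intervals containing at most $2Rn/d$ design points. Integrating over levels gives $|\langle a,G(\cdot,u)\rangle|\le C\|a\|_\circ\sqrt n\,d^{-3/2}$. This yields the second bound.

Finally, subtract from $\bar w$ the step function taking its value at the left end of each cell. On each cell, the remainder is a sum of at most one plus its oscillation many unit pieces. The step function is a combination of at most $2d$ interval indicators, with absolute coefficients summing to at most $V(w;Q)$. This proves the last assertion. ∎

For an integer $d\ge1$, define

$$
\Psi_d(\omega)=1\{\|\omega\|\le n^2\}\sup_{v\in\mathcal V_d}e^{\ell(f_\omega+v)} .
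$$

The next lemma bounds the cost of a correction that may depend arbitrarily on $\omega$ and the data.

**Lemma B.3.** *If $\max_i|y_i|\le n$ and $1\le d\le n^3$, then $\int\Psi_d\,d\Pi\le n^{Cd}Z$.*

*Proof.* Replace the interval of a unit piece by the convex hull of its design points, extended by $n^{-3}/4$ on each side. If there is only one such point, first replace the polynomial by its value there. If there is none, use the zero polynomial around any design point. The values on the design are unchanged. By the separation of the design points, the polynomial is bounded by $C$ on the new interval.

Expand it in the Bernstein basis. This expresses it as $\bar k+1$ atoms of degree $\bar k$, with bounded coefficients and with repeated knots at the two endpoints.

Now move each coefficient and knot by at most $n^{-12}$, keeping the knots ordered. The value of each atom at a design point changes by at most $Cn^{-9}$. Indeed, every denominator of a nonzero term in the B-spline recursion is at least $cn^{-3}$.

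Put $q=(\bar k+1)d$. We have shown that, for every $v\in\mathcal V_d$, the sum of $q$ independent prior atoms of degree $\bar k$ is within $n^{-5}$ of $v$ on the design with probability at least $n^{-Cd}$. Call this list of atoms $\zeta$. When $\|\omega\|\le n^2$, such an error changes $\ell(f_\omega+v)$ by at most one, by (A.2). Hence

$$
\Psi_d(\omega)\le n^{Cd}\,\mathbb E_\zeta\, e^{\ell(f_\omega+f_\zeta)} .
$$

By (A.1), appending $\zeta$ to a prior configuration produces a law whose density with respect to $\Pi$ is at most $C^q$. Integration proves the lemma. ∎

**Lemma B.4.** *W.h.p.,*

$$
\|\omega\|\le N_n\log^2n,\qquad \max_l|\beta_l|\le\log^2n,\qquad \|f-f_0\|_\circ\le2\log^2n,\tag{B.1}
$$

*and $|f-f_0|^2\lessapprox N_n$.*

*Proof.* Work on the event where $\|\varepsilon\|_\circ\le\log n$ and (A.5) holds for $I'=U=[0,1]$. Keeping only the empty configuration in Lemma B.3 gives $Z\ge e^{-CN_n\log n}$.

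The prior law of $\|\omega\|$ has an exponential tail. For any deterministic set $\mathcal B$, we have $\mathbb E\int_{\mathcal B}e^\ell d\Pi=\Pi(\mathcal B)$. Markov's inequality now gives the first bound in (B.1), as in Ghosal and van der Vaart (2007). Since $N_n\le1+F^2n$, we may assume $\|\omega\|\le n^2$.

Let $r\le n^2$ be a positive integer. An atom with $|\beta|\in[r,r+1)$ is a sum of $O(r)$ unit pieces. By exchangeability, at the cost of a factor $n^2$, we may take it to be the last atom of its degree. Remove it and apply (A.1) and Lemma B.3. The posterior probability that $\|\omega\|\le n^2$ and such an atom exists is then at most $Cn^2e^{-cr^2}n^{Cr}$. Summing over $r\ge\lfloor\log^2n\rfloor$ gives the second bound.

Next put $r=\lceil\log^2n\rceil$. If $\|y-f\|_\circ>r$, then some $v=\pm r\,n_Q^{-1/2}1_Q\in\mathcal V_r$ satisfies $\ell(f+v)\ge\ell(f)+r^2/2$, by (A.2). By Lemma B.3, this event has posterior probability at most $n^{Cr}e^{-r^2/2}$ on $\{\|\omega\|\le n^2\}$. The third bound follows.

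For the final assertion, apply Lemma B.1 with $a=f-f_0$ and $g=f-p_{[0,1]}$. ∎

## C Proof of Theorem 4.1

All constants in this section are independent of $J_*$, of $y$, and of the regular design.

For a family $\boldsymbol\xi$ of knot vectors, let $K_{\boldsymbol\xi}=\sum_l\phi_{k_l}^2B_lB_l^\top$. Here $k_l$ is the degree of the $l$th B-spline and $B_l\in\mathbb R^n$ is its vector of values. Integrating out the coefficients gives the marginal likelihood, up to a constant,

$$
\mathcal L(\boldsymbol\xi)=\det(\mathbf I+K_{\boldsymbol\xi})^{-1/2}\exp\{-\tfrac12y^\top(\mathbf I+K_{\boldsymbol\xi})^{-1}y\}.
$$

Adding a family $\boldsymbol\zeta$ decreases the quadratic form. Also $\det(\mathbf I+K+K')\le\det(\mathbf I+K)\det(\mathbf I+K')$ for positive semidefinite $K,K'$. Therefore, for every $y$,

$$
\mathcal L(\boldsymbol\xi\cup\boldsymbol\zeta)\ge\mathcal L(\boldsymbol\xi)\det(\mathbf I+K_{\boldsymbol\zeta})^{-1/2}.\tag{C.1}
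$$

Set

$$
d=\left\lfloor(nJ_*^2/\log^6n)^{1/(2k+3)}\right\rfloor,\qquad\text{so that}\qquad n^{1/(2k+1)}\le d\le n^{3/5}.
$$

**Lemma C.1.** *There is a constant $C_1$ with the following property. If $\boldsymbol\zeta$ consists of $r\le n$ knot vectors of degree $k$, each with all gaps at least $\rho$, then*

$$
\log\det(\mathbf I+K_{\boldsymbol\zeta})\le C_1d\log n+C_1r\,n\rho^{-2k}d^{-2k-1}.
$$

*Proof.* Let $P$ be the orthogonal projection in $\mathbb R^n$ onto piecewise polynomials of degree $k$ on $d$ equal cells. Each B-spline in the family is a polynomial on all but $k+2$ cells, and its $k$th derivative is bounded by $C\rho^{-k}$. Taylor's formula on the exceptional cells gives

$$
|(\mathbf I-P)B_l|^2\le C(n/d)(\rho d)^{-2k}.
$$

By Fischer's determinant inequality,

$$
\log\det(\mathbf I+K_{\boldsymbol\zeta})\le(k+1)d\log(1+\phi_k^2rn)+\operatorname{tr}\{(\mathbf I-P)K_{\boldsymbol\zeta}\}.
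$$

Combining the two bounds proves the lemma. ∎

Define $\rho$ by $C_1n\rho^{-2k}d^{-2k-1}=1/4$. The bounds on $J_*$ imply, uniformly,

$$
J_*\rho^k\asymp d\log^3n,\qquad\rho\to0,\qquad d\rho\to\infty.\tag{C.2}
$$

Let $E$ be the set of degree-$k$ knot vectors with all gaps at least $\rho$. For a family $\mathcal C$, put

$$
\theta_{\mathcal C}(\xi)=\phi_k^2\,B_k(\cdot;\xi)^\top(\mathbf I+K_{\mathcal C})^{-1}B_k(\cdot;\xi),\qquad E(\mathcal C)=\{\xi\in E:\theta_{\mathcal C}(\xi)\ge1\}.
$$

Let $I^-$ and $I^+$ be the first and last quarters of $I$. Put $h=L/d$, where the constant $L$ is chosen in the next lemma. For $u\in I^-$, let $\psi_u$ be the B-spline with knots $u_i=u+ih$, $0\le i\le k+1$, scaled so that $|\psi_u|=1$.

Call a family $\boldsymbol\xi$ *poor* if

$$
\psi_u^\top(\mathbf I+K_{\boldsymbol\xi})^{-1}\psi_u>\tfrac12\tag{C.3}
$$

on a set of $u\in I^-$ of measure at least $|I^-|/2$. Otherwise call it *rich*. Every subfamily of a poor family is poor.

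**Lemma C.2.** *If $L$ is large enough, every poor family $\mathcal C$ satisfies $\mu_k(E(\mathcal C))\ge c\rho^k$.*

*Proof.* Take $u$ satisfying (C.3) for $\mathcal C$. Take $\tau_j\in[u+2j\rho,u+(2j+1)\rho]$ for $1\le j\le k$, and $\tau_{k+1}\in I^+$. By (C.2), each knot vector $(u_i,\tau)$ belongs to $E$.

For a function $g$, let $p$ be its interpolating polynomial of degree at most $k$ at $\tau$. Newton's formula reads

$$
g(v)-p(v)=[v,\tau_1,\dots,\tau_{k+1}]g\ \prod_{j=1}^{k+1}(v-\tau_j).
$$

Take the divided difference in $v$ at $u_0,\dots,u_{k+1}$, which annihilates $p$. With $g=(\cdot-x)_+^k$, this gives

$$
B_k(\cdot;u_0,\dots,u_{k+1})=\sum_{i=0}^{k+1}c_iB_k(\cdot;u_i,\tau),\qquad
c_i=\frac{(k+1)h\prod_j(u_i-\tau_j)}{(\tau_{k+1}-u_i)\prod_{i'\ne i}(u_i-u_{i'})}.
$$

Here $|c_i|\le C(\rho/h)^k$. The left-hand side has squared Euclidean norm at least $cnh$. Apply (C.3) and the triangle inequality for the norm defined by $(\mathbf I+K_{\mathcal C})^{-1}$. We obtain

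$$
\max_i\theta_{\mathcal C}(u_i,\tau)\ge c\,nh^{2k+1}\rho^{-2k}=\frac{cL^{2k+1}}{4C_1}\ge1
$$

for large $L$.

The admissible pairs $(u,\tau)$ have Lebesgue measure at least $c\rho^k$. For some $i$, the map $(u,\tau)\mapsto(u+ih,\tau)$ sends at least a fraction $1/(k+2)$ of them into $E(\mathcal C)$. This map preserves measure. ∎

The next proof combines the determinant-doubling argument used for linear bandits (Abbasi-Yadkori et al., 2011) with counting by sample compression (Littlestone and Warmuth, 1986).

**Proposition C.3.** *For every $y$, we have $\Pi(J_k\ge J_*,\ \boldsymbol\xi\text{ is poor}\mid\mathbf D^{(n)})\le e^{-d}$.*

*Proof.* Scan the degree-$k$ knot vectors of $\boldsymbol\xi$ in label order, starting with $\mathcal C=\emptyset$. Add a vector to $\mathcal C$ whenever it lies in the current set $E(\mathcal C)$. Denote the final family by $\mathcal C(\boldsymbol\xi)$.

Each addition multiplies $\det(\mathbf I+K_{\mathcal C})$ by $1+\theta_{\mathcal C}(\xi)\ge2$. After $r\le n$ additions, Lemma C.1 gives $r\log2\le C_1d\log n+r/4$. Hence $|\mathcal C(\boldsymbol\xi)|\le r_0$ for an integer $r_0\lesssim d\log n$.

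The function $\theta_{\mathcal C}$ decreases as $\mathcal C$ grows. Adding $\xi$ changes its own value from $\theta$ to $\theta/(1+\theta)<1$. Consequently,

$$
\text{no knot vector of }\boldsymbol\xi\text{ lies in }E(\mathcal C(\boldsymbol\xi)).\tag{C.4}
$$

Put $q=\lceil d\log^{5/2}n\rceil$, so that $r_0\le q\le J_*$. For $j\ge J_*$, let $\mathcal A_j$ be the set of poor families with $J_k=j$.

Consider a family with $J_k=j+q$. Let $X$ count the sets $G$ of $q$ degree-$k$ labels having the following two properties:

- Deleting $G$ leaves a family $\boldsymbol\xi\in\mathcal A_j$.
- All the deleted vectors lie in $E(\mathcal C(\boldsymbol\xi))$.

By (C.4), such a set $G$ consists of exactly the labels whose vectors lie in $E(\mathcal C(\boldsymbol\xi))$. It is therefore determined by the labels of $\mathcal C(\boldsymbol\xi)$, and $X\le(j+q+1)^{r_0}\le(3j)^{r_0}$.

On the other hand, exchangeability gives

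$$
\int_{J_k=j+q}X\mathcal L\,d\Pi=\binom{j+q}{q}\frac{\pi_k(j+q)}{\pi_k(j)}\int_{\mathcal A_j}\int_{E(\mathcal C(\boldsymbol\xi))^q}\mathcal L(\boldsymbol\xi\cup\boldsymbol\zeta)\,\mu_k^{\otimes q}(d\boldsymbol\zeta)\,\Pi(d\boldsymbol\xi).
$$

By (C.1) and Lemma C.1, the integrand is at least $e^{-q}\mathcal L(\boldsymbol\xi)$. By (A.1) and Lemma C.2, the right-hand side is therefore at least $(cj\rho^k/q)^q\int_{\mathcal A_j}\mathcal L\,d\Pi$. Thus

$$
\Pi(\mathcal A_j\mid\mathbf D^{(n)})\le(3j)^{r_0}\left(\frac{Cq}{j\rho^k}\right)^q\Pi(J_k=j+q\mid\mathbf D^{(n)}).
$$

The prefactor decreases in $j$. By (C.2), its value at $J_*$ is at most $e^{Cd\log^2n}(C/\sqrt{\log n})^q\le e^{-d}$. Summing over $j$ completes the proof. ∎

*Proof of Theorem 4.1.* Given the knots and the data, $f$ is a Gaussian vector with covariance $\Sigma=\mathbf I-(\mathbf I+K_{\boldsymbol\xi})^{-1}$. Define

$$
P=\frac1{(k+1)h}\int_{I^-}\psi_u\psi_u^\top\,du .
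$$

The Cauchy–Schwarz inequality on the support of each $\psi_u$ gives

$$
v^\top Pv\le|v|_I^2\qquad\text{for all }v.\tag{C.5}
$$

If the knots are rich, then $T:=\operatorname{tr}(P\Sigma)\ge|I^-|/\{4(k+1)h\}\ge cd$. The eigenvalues of $P^{1/2}\Sigma P^{1/2}$ lie in $[0,1]$. Whatever the conditional mean of $f$, we therefore have

$$
\mathbb E\left[e^{-|f-g|_I^2/2}\ \middle|\ \boldsymbol\xi,\mathbf D^{(n)}\right]\le\det(\mathbf I+P^{1/2}\Sigma P^{1/2})^{-1/2}\le e^{-T/4}.
$$

Hence $|f-g|_I^2\le T/4$ has conditional probability at most $e^{-T/8}$. The event in the theorem requires

$$
|f-g|_I^2\le(nJ_*^2)^{1/(2k+3)}/\log^2n=o(d).
$$

By Proposition C.3, its posterior probability is at most $e^{-d}+e^{-cd}\le1/n$. ∎

## D Proof of Theorem 4.2

Fix $\delta\in(0,1/10)$. Write

$$
N=N_n,\qquad D=N_n(I')+(nN^2)^{1/5}.
$$

It suffices to prove that $|f-f_0|_I^2\lessapprox n^{5\delta}D$ w.h.p. Since $N\lesssim n$, we have $N\lesssim D^2$.

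Let $j_{\max}=\lceil1/\delta\rceil$, and fix intervals $I\Subset I_{j_{\max}}\Subset\cdots\Subset I_1\Subset I_0=I'$. Put

$$
\rho_j=n^{-j\delta},\qquad m_j=n^{4\delta}N\rho_j(\log n)^j .
$$

We consider the following property of a configuration.

> $(\mathrm C_j)$ At most $m_j$ atoms have centre in $I_j$ and width less than $\rho_j$.

Write $\lambda_l$ for the width of atom $l$. If (B.1) and $(\mathrm C_0),\dots,(\mathrm C_{j-1})$ hold, grouping atoms by width gives

$$
\sum_{l:\ \xi_{l,2}\in I_{j-1},\ \lambda_l\ge\rho_j}\frac1{\lambda_l}\le J+\sum_{i<j}\frac{m_i}{\rho_{i+1}}\lessapprox n^{5\delta}N.\tag{D.1}
$$

**Proposition D.1.** *W.h.p., $(\mathrm C_j)$ holds for every $j\le j_{\max}$ such that $N\rho_j\ge D$.*

*Proof.* For $j\le3$ the claim follows from (B.1). We proceed by induction, taking $j\ge4$ and considering only those $n$ for which $N\rho_j\ge D$. Put $\kappa=n^{3\delta}\rho_j\le n^{-\delta}$. Then

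$$
n^{3\delta}D\le N\kappa\le n^{-\delta}m_j,\qquad \kappa^{-1}\lesssim N\kappa.\tag{D.2}
$$

We perturb a configuration violating $(\mathrm C_j)$ so that its prior mass increases by a factor $e^{m_j/2}$. We then repair its fit at a logarithmic cost $\lessapprox N\kappa$.

**Step 1: choice of a window.** Let $C_*=10+8A$, and define

$$
\Gamma(u)=\sum_l\frac{1\{|u-\xi_{l,2}|\le C_*\kappa\}}{\kappa}+\sum_\tau\left(\frac{1\{u\in[\tau]\}}{|\tau|}+\frac{1\{\operatorname{dist}(u,[\tau])\le C_*\kappa\}}{|\tau|+\kappa}\right),
$$

where $\tau$ runs over all flanks. We have $\int\Gamma(u)\,du\le CJ$.

Average $\mathbb E[\Gamma(u)1\{J\le N\log^2n\}]$ over the inner half of each component of $I_{j-1}\setminus I_j$, and apply Markov's inequality. This gives deterministic points $u_1<u_2$, bounded away from $0$ and $1$, such that $I_j\subset U:=[u_1,u_2]\subset I_{j-1}$ and, w.h.p.,

$$
\Gamma(u_1)+\Gamma(u_2)\le N\log^3n.\tag{D.3}
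$$

Let $G$ be the set of atoms with centre in $U$, and let $H=\{l\in G:\lambda_l<\rho_j\}$. Let $\mathcal B$ be the set of configurations satisfying (B.1), (D.3), $(\mathrm C_0),\dots,(\mathrm C_{j-1})$ and $|H|>m_j$.

It suffices to show that the posterior probability of $\mathcal B$ tends to zero in probability. Note that $\mathcal B$ depends on the design but not on the noise. All bounds below are uniform over $\mathcal B$, on which $|H|\le m_{j-1}$.

**Step 2: a random perturbation.** Given $\omega\in\mathcal B$, keep the coefficients and change the knots in two stages, using independent random variables.

First, widen each atom in $H$ by the substitution

$$
\xi_{l,i}\mapsto\xi_{l,i}+\frac{\rho_{j-1}}{8\bar k}\,\zeta_{l,i},\qquad\zeta_{l,i}\sim U[2i,2i+1].
$$

Second, for each $l\in G$, apply $T_{z_l}$ to all knots of that atom, where

$$
T_z(x)=\tfrac12+(1-4\kappa)(x-\tfrac12)+z,\qquad z_l\sim U[-\kappa,\kappa].
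$$

Call the result $\tilde\omega$. The first stage preserves the order of the knots and moves them by at most $\kappa$. Each $T_z$ maps the $\kappa$-neighbourhood of $\mathcal X$ into $\mathcal X$. Thus $\tilde\omega$ is a valid configuration, and no knot has moved by more than $C_*\kappa/2$. The new widths satisfy

$$
\tilde\lambda_l\ge\lambda_l/2\quad(l\in G),\qquad c\rho_{j-1}\le\tilde\lambda_l<\rho_{j-1}/2\quad(l\in H).\tag{D.4}
$$

Together with (D.1), this gives

$$
\sum_{l\in G}1/\tilde\lambda_l\lessapprox n^{5\delta}N.\tag{D.5}
$$

We write $\tilde{\mathbb E}$ for expectation over the perturbation.

**Step 3: the gain in prior mass.** We claim that, for every measurable $\Psi\ge0$,

$$
\int_{\mathcal B}\tilde{\mathbb E}\Psi(\tilde\omega)\,\Pi(d\omega)\le e^{-m_j/2}\int\Psi\,d\Pi.\tag{D.6}
$$

Condition on the numbers of atoms and their coefficients. The prior density of the knots is then constant. For fixed $G,H,z,\zeta$, the perturbation is an invertible affine map with Jacobian at least $e^{-CJ\kappa}$. Hence the perturbed measure has density at $\tilde\omega$, relative to the prior, at most

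$$
e^{CJ\kappa}\sum_{G,H}\mathbb P_{z,\zeta}\big(\text{the preimage of }\tilde\omega\text{ lies in }\mathcal B\text{ and has label sets }G,H\big).
$$

We count the nonzero terms and bound each one.

*Choices of $G$.* If the new centre of an atom is farther than $C_*\kappa/2$ from $\{u_1,u_2\}$, its membership in $G$ is determined by $\tilde\omega$. By (D.3), applied to any preimage in $\mathcal B$, there are at most $N\kappa\log^3n$ other atoms. There are therefore at most $2^{N\kappa\log^3n}$ choices of $G$.

*Choices of $H$.* Given $G$, the set $H$ is contained in $\{l\in G:\tilde\lambda_l<\rho_{j-1}/2\}$. By (D.4) and $(\mathrm C_{j-1})$, this set has at most $m_{j-1}$ elements.

*Size of a term.* For $l\in H$, one of the two flank lengths of the preimage must lie in $[0,\rho_j)$. Given the other random variables, each alternative confines $\zeta_{l,1}$ or $\zeta_{l,k_l+2}$ to an interval of length $8\bar k\rho_j/\rho_{j-1}$. By independence across atoms, the probability is at most $(C\rho_j/\rho_{j-1})^{|H|}$.

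For each $G$, the sum over $H$ is thus at most

$$
\sum_{r>m_j}\left(\frac{e\,m_{j-1}}{r}\cdot\frac{C\rho_j}{\rho_{j-1}}\right)^r\le\sum_{r>m_j}\left(\frac C{\log n}\right)^r\le e^{-m_j}.
$$

By (D.2), the remaining factors are at most $e^{m_j/2}$. This proves (D.6).

**Step 4: the size of the discrepancy.** Write $f=f_\omega$ and $\tilde f=f_{\tilde\omega}$. Let $g$ and $\tilde g$ be the sums of the atoms in $G$ before and after the perturbation. Define

$$
w=\tilde f\ \text{ on }U,\qquad w=\tilde f-f=\tilde g-g\ \text{ on }U^c=[0,1]\setminus U.
$$

Let $Q$ denote $U$ or either component of $U^c$. We claim that, with probability at least $1/2$ over the perturbation, all three intervals satisfy

$$
\mathrm{TV}(w';Q)\lessapprox n^{5\delta}N,\qquad V(w;Q)\lessapprox N\kappa.\tag{D.7}
$$

For the first bound, the contribution of $\tilde g$ is controlled by (A.4), (B.1) and (D.5). The other contributions come from flanks of $f-g$ that meet $U$, and flanks of $g$ that meet $U^c$. Every flank contains the centre of its atom, so each of these flanks contains $u_1$ or $u_2$. By (A.3), (B.1) and (D.3), their total contribution is $\lessapprox N$.

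For the second bound, define the averaging operator

$$
\mathcal Tv(x)=\frac1{2\kappa}\int_{-\kappa}^{\kappa}v(T_z^{-1}x)\,dz .
$$

This averages $v$ over an interval of length comparable to $\kappa$. Differentiating the endpoints of that interval gives

$$
V(\mathcal Tv;Q)\le C\kappa^{-1}\|v\|_{L^1(Q^+)},\tag{D.8}
$$

where $Q^+$ is the $C\kappa$-neighbourhood of $Q$. Put $\Delta_1=\tilde{\mathbb E}\tilde g-\mathcal Tg$ and $\Delta_2=\tilde g-\tilde{\mathbb E}\tilde g$. Then

$$
w=\begin{cases}\mathcal Tf+(\mathrm{Id}-\mathcal T)(f-g)+\Delta_1+\Delta_2&\text{on }U,\\[2pt]
-(\mathrm{Id}-\mathcal T)g+\Delta_1+\Delta_2&\text{on }U^c.\end{cases}
$$

We bound these terms in turn.

(a) By (B.1), $\max_i|f(x_i)|\lessapprox1$ and $\mathrm{TV}(f)\lessapprox n$. Every interval of length $n^{-1}\log^2n$ in $[0,1]$ contains a design point. Hence $\|f\|_{L^1[0,1]}\lessapprox1$. By (D.8) and (D.2), $V(\mathcal Tf;U)\lessapprox\kappa^{-1}\lesssim N\kappa$.

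(b) For a flank $\tau$, the density of $\Lambda_\tau\circ T_z^{-1}$ is $(1-4\kappa)^{-1}\Lambda'_\tau\circ T_z^{-1}$. Its $L^1$ distance from $\Lambda_\tau'$ is at most $\min\{2,\ C\kappa+C\kappa\,\mathrm{TV}(\Lambda_\tau')\}$. By (A.3),

$$
V((\mathrm{Id}-\mathcal T)\Lambda_\tau)\le C\kappa/(|\tau|+\kappa).
$$

This function vanishes outside the $C_*\kappa$-neighbourhood of $[\tau]$. A flank contributes to one of the two terms involving $\mathrm{Id}-\mathcal T$ only if that neighbourhood contains $u_1$ or $u_2$. By (B.1) and (D.3), these terms have $V$-norm $\lessapprox N\kappa$.

(c) B-splines are equivariant under affine maps, so only atoms in $H$ contribute to $\Delta_1$. By (A.3), widening changes each of these B-splines by at most $C\rho_{j-1}$ in $L^1$. Thus (D.8) gives

$$
V(\Delta_1;Q)\lessapprox m_{j-1}\rho_{j-1}/\kappa\lessapprox N\kappa.
$$

(d) The function $\Delta_2$ is a sum of independent centred functions supported in $\mathcal X$. By (A.4), (D.5) and (D.2),

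$$
\tilde{\mathbb E}V(\Delta_2)\lesssim\big(\tilde{\mathbb E}\|\Delta_2'\|_{L^2}^2\big)^{1/2}\lesssim\Big(\sum_{l\in G}\beta_l^2/\tilde\lambda_l\Big)^{1/2}\lessapprox(n^{5\delta}N)^{1/2}\lesssim N\kappa .
$$

Markov's inequality now proves (D.7).

**Step 5: repair and conclusion.** Let $p=p_{I'}$. Work on the event where $\|\varepsilon\|_\circ\le\log n$ and (A.5) holds for $U$.

When (D.7) holds, apply Lemma B.2 on each of the three intervals. We may take $d\lessapprox n^{2\delta}(nN^2)^{1/5}$. Then $d\lessapprox N\kappa$, and $d\le n/\log^2n$ because $\delta<1/10$. Let $\bar w$ be the resulting approximation, and put

$$
r=w-\bar w,\qquad v=p1_U-\bar w,\qquad f^\circ=p1_U+f1_{U^c}.
$$

The function $v$ is a sum of $\lessapprox N\kappa$ unit pieces, and $\tilde f+v=f^\circ+r$. By (A.2),

$$
\ell(\tilde f+v)=\ell_{U^c}(f)+\ell_U(p)+\langle\varepsilon+(f_0-f)1_{U^c},r\rangle+\langle f_0-p,r\rangle_U-\tfrac12|r|^2 .
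$$

We have $\|\varepsilon+(f_0-f)1_{U^c}\|_\circ\lessapprox1$ by (B.1), so Lemma B.2 controls the first inner product. The other terms following $\ell_{U^c}(f)$ are controlled by (A.5), the bound $|r|^2\le3d$, and the Cauchy–Schwarz inequality. Hence there is a deterministic integer $d_*\lessapprox N\kappa$ such that

$$
e^{\ell_{U^c}(f_\omega)}\le2e^{d_*}\,\tilde{\mathbb E}\Psi_{d_*}(\tilde\omega)\qquad\text{for all }\omega\in\mathcal B.\tag{D.9}
$$

Separately, condition on the design and on the noise outside $U$. Then $\mathcal B$ is fixed, and $e^{\ell_U(f_\omega)}$ has conditional mean one for each $\omega$. With probability at least $1-1/n$, therefore,

$$
\int_{\mathcal B}e^{\ell}\,d\Pi\le n\int_{\mathcal B}e^{\ell_{U^c}}\,d\Pi .
$$

Combining this with (D.9), (D.6) and Lemma B.3 gives, with probability tending to one,

$$
\Pi(\mathcal B\mid\mathbf D^{(n)})\le2n\,e^{d_*}\,n^{Cd_*}\,e^{-m_j/2}.
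$$

The right-hand side tends to zero by (D.2). This completes the induction. ∎

*Proof of Theorem 4.2.* If $N\rho_1<D$, the global bound in Lemma B.4 suffices. Otherwise, let $j\ge1$ be the largest integer with $N\rho_j\ge D$. Since $D\ge n^{1/5}$ and $N\lesssim n$, we have $j<j_{\max}$. By maximality, $m_j\lessapprox n^{5\delta}D$.

Write $f=f_1+f_2$, where $f_1$ is the sum of the atoms counted in $(\mathrm C_j)$. By Proposition D.1, w.h.p. $f_1$ has $\lessapprox n^{5\delta}D$ polynomial pieces.

The atoms of $f_2$ with centre in $I_j$ are covered by (D.1). For an atom with centre outside $I_j$, any flank meeting $I$ has length bounded below by a constant. Thus $\mathrm{TV}(f_2';I)\lessapprox n^{5\delta}N$. Lemma B.2 provides $\bar f_2$ with $\lessapprox n^{2\delta}D$ pieces and $|f_2-\bar f_2|_I^2\lessapprox n^{2\delta}D$.

Apply Lemma B.1 with $a=f-f_0$ and $g=f_1+\bar f_2-p_{I'}$. By (B.1) and (A.5), we obtain $|f-f_0|_I^2\lessapprox n^{5\delta}D$. ∎

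## E Proof of Theorem 4.3

**The number of atoms.** Fix $\delta>0$ such that $1/(2s+1)-\delta>1/(2\underline k+1)$. We first show that

$$
J>n^{1/(2s+1)-\delta}\qquad\text{w.h.p.}\tag{E.1}
$$

We use Theorem 11.2 of Györfi et al. (2002). For a class $\mathcal G$ of functions bounded by $B$, it states that

$$
\mathbb P\big(\exists g\in\mathcal G:\ \|g\|_{L^2(P_X)}>2\|g\|_n+\epsilon\big)\le3\,\mathbb E\,\mathcal N(\sqrt2\epsilon/24)\,e^{-n\epsilon^2/(288B^2)},
$$

where $\mathcal N$ is the covering number of $\mathcal G$ in the empirical $L^2$ norm of $2n$ design points.

Take $m=\lceil Cn^{1/(2s+1)-\delta}\rceil$ and $\epsilon=\sqrt{m/n}\,\log n$. Let

$$
\mathcal G=\{g-f_0:\ g\in\mathcal S_m([0,1]),\ \sup|g|\le F\}.
$$

There are at most $(2n+1)^m$ ways to split the points among the pieces. For each splitting, the functions lie in a bounded ball of dimension at most $(\bar k+1)m$. Hence $\log\mathcal N\lesssim m\log n$, and the displayed probability tends to zero.

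If the inequality in (E.1) fails, the truncation of $f$ to $[-F,F]$ belongs to $\mathcal S_m([0,1])$. Truncation does not increase the error. Outside an event of vanishing probability, Lemma B.4 then gives

$$
e_m([0,1])\le\sqrt R\,(2\|f-f_0\|_n+\epsilon)\le n^{-s/(2s+1)+o(1)}.
$$

But exact smoothness gives $e_m([0,1])=n^{-s/(2s+1)+s\delta+o(1)}$. This contradiction proves (E.1).

**Posterior draws.** Put $J_*=n^{1/(2s+1)-\delta}/|S|$. This value is admissible in Theorem 4.1 for every $k\in S$. By (E.1), w.h.p. some $J_k$ is at least $J_*$. Apply Theorem 4.1 to each degree with $g=f_0$. Since $\gamma_k(s)$ increases with $k$ and $\delta$ is arbitrarily small, the first assertion follows.

**The posterior mean.** By (E.1) and Proposition C.3, for each large $n$ there is a degree $k\in S$ with the following property. With probability at least $1/(2|S|)$, the design is regular and the knots are rich for that degree. Use the corresponding $d,h,\psi_u$ and $\Sigma$ from Appendix C. Then

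$$
\int_{I^-}\mathbb E\big[1\{\text{regular design}\}\,\psi_u^\top\Sigma\psi_u\big]\,du\ge c.\tag{E.2}
$$

Fix a regular design $\mathbf x$. Differentiating the posterior mean in $y$ gives $\nabla_y\hat f=\operatorname{Cov}(f\mid\mathbf D^{(n)})$. We may assume that the risk is finite. Gaussian integration by parts (Stein, 1981) and the law of total variance give

$$
\mathbb E\big[\langle\psi_u,\varepsilon\rangle\langle\psi_u,\hat f-f_0\rangle\mid\mathbf x\big]
=\mathbb E\big[\operatorname{Var}(\langle\psi_u,f\rangle\mid\mathbf D^{(n)})\mid\mathbf x\big]
\ge\mathbb E[\psi_u^\top\Sigma\psi_u\mid\mathbf x].
$$

Since $\langle\psi_u,\varepsilon\rangle$ is standard normal, the Cauchy–Schwarz inequality yields

$$
\mathbb E\big[\langle\psi_u,\hat f-f_0\rangle^2\mid\mathbf x\big]\ge\big(\mathbb E[\psi_u^\top\Sigma\psi_u\mid\mathbf x]\big)^2 .
$$

Integrate over $u$ and over regular designs, and use Jensen's inequality, (E.2) and (C.5). This gives $\mathbb E|\hat f-f_0|_I^2\ge c/h\ge cd$. Finally, $d/n\ge n^{-2\gamma_{\bar k}(s)-\delta}$ for large $n$, which proves the second assertion. ∎
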